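# The Exact Price of Ignorance in Multi-Stage Inference-Time Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time search systems draw from several generators, branch from partial solutions, revise drafts, and screen candidates with reward models before calling a verifier. We determine the cost of running such a system without knowing how its parts behave on the current prompt.

We first model the system as a directed graph of operations, with cycles allowed, in which higher-scoring inputs give stochastically higher-scoring outputs. The optimal competitive ratio against the distribution-aware optimum is exactly $\sum_e c_e/d_e$. Here $c_e$ is the cost of operation $e$, and $d_e$ is the least cost of performing it once more. A policy that only compares scores, and stores one candidate per operation, attains this ratio.

We then drop every assumption linking scores to correctness. For any cascade of reward models with unknown, bounded, variable costs, one deterministic policy competes with the best monotone screening rule chosen in hindsight. On hard prompts its ratio is optimal, including the constant, at every score distribution simultaneously. With one reward model, and verification $\gamma$ times as costly as generation, the minimax ratio against the best threshold is exactly $1+\ln(1+\gamma)$.

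## 1 Introduction

A language-model system looking for a verified answer has many ways to spend its next unit of compute. It can sample a new draft, extend a promising prefix, revise an earlier attempt, consult a stronger reward model, or run the verifier. The best mixture depends on the prompt [Sne+24], and the quantities that determine it are unknown when the prompt arrives.

Dughmi, Haghifam and Kalayci [DHK26] turned the simplest version of this problem into a question of competitive analysis. Their model has one generator, one score and one verifier. Assuming that the probability of acceptance is non-decreasing in the score, they give a policy whose expected cost is at most 154 times that of an optimal policy that knows the instance. They leave open the optimal constant, multiple reward models and variable costs. They also name monotonicity as a limitation: on their mathematics benchmark, the reward model ranks better than chance on only 70% of prompts.

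Two questions therefore remain. What does ignorance of the prompt cost in a system with many stages? And what can be guaranteed when the reward models may be wrong in arbitrary ways?

Both have exact answers of the same form. For each kind of action, take the largest share of its budget that a benchmark policy could devote to it. The optimal competitive ratio is the sum of these shares.

### 1.1 Contributions

1. **The optimal ratio of every monotone pipeline.** We give a policy, Sweep, whose competitive ratio on a pipeline $G$ is an explicit number $W(G)$, and prove that no policy does better (Theorem 4.2). There is no additive term. The benchmark may branch, backtrack and interleave its work arbitrarily. The theorem covers tree search, revision loops, model routing, evaluator cascades and their combinations. For the two-operation model of [DHK26], $W(G)<2$.

2. **A guarantee with no assumption on the reward models.** For cascades with arbitrarily dependent scores, costs and labels, we give a parameter-free policy, Dovetail. It competes with the best monotone rule chosen after all labels are revealed (Theorem 5.3). With one reward model, this is the hindsight benchmark SampleAware of [DHK26].

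3. **Optimality at every distribution.** The ratio of Dovetail is an explicit functional $W(\mathcal D)$ of the law of scores and costs. On hard prompts near $\mathcal D$, a policy designed for $\mathcal D$ cannot improve on it (Theorem 5.4). For $m$ independent reward models, it grows as $(\ln\gamma)^m/m!$ (Corollary 5.5).

Related work is discussed in Appendix A. Proofs are in Appendices B–D.

## 2 Problem Setup

A policy may randomize and use everything it has observed. Its cost $J(\mathcal A)$ is the total paid until it obtains a verified answer, and is $+\infty$ if it never does.

### 2.1 Pipelines

**Definition 2.1.** A *pipeline* is a finite directed multigraph $G$, with loops allowed, that has a root and one or more goal nodes. Each edge $e$ has a known cost $c_e>0$ and is either a *generator* or an *evaluator*. We require:

- **(P1)** No edge enters the root, and only generators leave it. No edge leaves a goal node. Every edge lies on a walk from the root to a goal node.
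- **(P2)** Evaluators form no directed cycle, and there is at most one path of evaluators from any node to any other.

Nodes are kinds of intermediate result, such as a three-step prefix or a compiled program. A generator samples, so it can be applied to the same input repeatedly. An evaluator, such as a reward model or verifier, is applied to each input at most once. Condition (P2) says that one generated object cannot reach the same check by two routes.

**Definition 2.2.** An *item* is a node together with a real score. Scores at goal nodes are 0 or 1, and a goal item with score 1 is a *success*. An *instance* assigns a probability kernel $P_e$ to every edge.

A policy starts with a pool containing the root item $x_0$, of score 0. In each step it selects an item $(u,r)$ of the pool and an edge $e$ from $u$ to some node $v$. It pays $c_e$ and adds $(v,R)$ to the pool, where $R\sim P_e(r,\cdot)$ is drawn afresh. Items stay in the pool, but no evaluator may be applied twice to the same item. The policy stops at the first success.

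The model of [DHK26] is the path with one generator of cost $c_{\rm rew}$ followed by one evaluator of cost $c_{\rm ver}$. The evaluator's kernel is $\mathrm{Bernoulli}(h^\star(r))$.

### 2.2 Arbitrary Cascades

In a pipeline, an operation depends on its input only through the score. The second model makes no such assumption.

**Definition 2.3.** A *cascade instance* with $L\ge2$ stages is a law for i.i.d. candidates
$$X=(Z^1,\dots,Z^{L-1};\ C^1,\dots,C^L;\ V).$$
The stages of a candidate are performed in order, and work on different candidates may be interleaved. Performing stage $\ell$ incurs and reveals the cost $C^\ell$. For $\ell<L$ it also reveals a nonempty vector $Z^\ell$ of scores in $(-\infty,+\infty]$. Stage $L$ reveals the label $V\in\{0,1\}$.

We assume that $C^1>0$, $C^\ell\ge0$ and $\sum_\ell C^\ell\le B$. The instance is *feasible* if $\Pr(V=1)>0$. We write $\mathcal D$ for the joint law of scores and costs, and $Z^{<\ell}=(Z^1,\dots,Z^{\ell-1})$.

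Stage 1 includes generation. Vectors are compared coordinatewise, and a comparison of empty vectors is true.

## 3 Distribution-Aware Benchmarks

**Definition 3.1.** For a pipeline instance, $J^\star$ is the infimum of $\mathbb E[J(\mathcal A)]$ over all policies that know the kernels. The instance is *feasible* if $J^\star<\infty$.

We will bound $J^\star$ from below without computing an optimal policy. Fix a generator $f$. By (P2), $f$ and the evaluators reachable from its head through evaluators form a tree $T_f$ of edges, rooted at $f$.

Let $Q_e(r,\cdot)$ be the quantile function of $P_e(r,\cdot)$. Take an input $x$ for $f$ and independent uniform variables $\xi=(\xi_e)_{e\in T_f}$. Define the output item $X_e$ of each $e\in T_f$ recursively: its score is $Q_e(r,\xi_e)$, where $r$ is the score of its input.

An *exploration* is a measurable map from $\xi$ to a subtree $S(\xi)\subseteq T_f$ containing $f$, such that $S(\xi')=S(\xi)$ whenever $\xi'$ agrees with $\xi$ on $S(\xi)$. It describes generating one object and evaluating it adaptively. Write $c(S)=\sum_{e\in S}c_e$.

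**Lemma 3.2.** *Let $\phi\ge0$ be a bounded measurable function on items that vanishes on successes. Suppose that, for every item $x$, every generator leaving its node and every exploration $S$,*
$$\mathbb E\Big[\big(\phi(x)-\min_{e\in S}\phi(X_e)\big)_+\Big]\le\mathbb E[c(S)].\tag{1}$$
*Then $J^\star\ge\phi(x_0)$.*

For arbitrary cascades, the unrestricted optimum is out of reach: already with one score, the ratio can be of order $c_{\rm ver}/c_{\rm rew}$ [DHK26]. As in agnostic learning, we restrict the competitor and leave the instance arbitrary.

**Definition 3.3.** A *monotone rule* consists of measurable upper sets $A_1,\dots,A_{L-1}$. It treats candidates one at a time and continues past stage $\ell$ exactly when $(Z^1,\dots,Z^\ell)\in A_\ell$. Let $J_{\rm mon}$ be the infimum of the expected costs of monotone rules. The *hindsight cost* $H$ is the least cost of any monotone rule on the realized sequence $X_1,X_2,\dots$.

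Clearly $\mathbb E[H]\le J_{\rm mon}$. With one score and fixed costs, $H$ is the least value of $nc_{\rm rew}+kc_{\rm ver}$ such that the top $k$ of the first $n$ candidates include a correct one, with ties favoring earlier candidates. This is SampleAware.

## 4 Sweep: An Optimal Policy for Pipelines

**Assumption 4.1.** For every edge $e$ and every $t$, the probability $P_e(r,(t,\infty))$ is non-decreasing in $r$.

Equivalently, $Q_e(r,u)$ is non-decreasing in $r$. On the two-edge path, this is exactly the assumption of [DHK26]. It requires no calibration, and scores at different nodes may be on unrelated scales.

The *depth* of an edge is
$$d_e=\begin{cases}c_e,& e\text{ a generator},\\ c_e+\min\{d_f: f\text{ enters the tail of }e\},& e\text{ an evaluator}.\end{cases}$$
Thus $d_e$ is the least cost of a walk that starts with a generator, continues with evaluators only, and ends with $e$. The *width* of the pipeline is
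$$W(G)=\sum_e\frac{c_e}{d_e}.$$

> **Algorithm 1: Sweep**
>
> 1. Let $\delta=\min_e d_e$. Order the edges with generators first, followed by evaluators in topological order.
> 2. Give each edge one slot. Place $x_0$ in the slots of the edges leaving the root.
> 3. In round $n=1,2,\dots$, draw the level $Y_n=\delta/U_n$, with $U_n$ uniform on $(0,1)$. Then, for each edge $e$ in order, if $d_e\le Y_n$ and its slot is occupied:
>    - Apply $e$ to the item in its slot. If $e$ is an evaluator, empty the slot.
>    - If the output is a success, return it.
>    - Otherwise offer the output to every edge leaving its node. An edge takes it if its slot is empty or contains a lower score.

**Theorem 4.2.** *Let $G$ be any pipeline.*

1. *On every feasible instance satisfying Assumption 4.1,*
$$\mathbb E[J(\mathrm{Sweep})]\le W(G)\,J^\star.$$
2. *For every policy $\mathcal A$ and every $\eta>0$, some feasible instance satisfying Assumption 4.1 has $\mathbb E[J(\mathcal A)]\ge(W(G)-\eta)J^\star$.*

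| Pipeline | Optimal competitive ratio |
|---|---|
| Generate, then verify | $1+\frac{c_{\rm ver}}{c_{\rm rew}+c_{\rm ver}}$ |
| Generate, revise any number of times at cost $c_{\rm rev}$, verify | $2+\frac{c_{\rm ver}}{\min\{c_{\rm rew},c_{\rm rev}\}+c_{\rm ver}}$ |
| $K$ generators sharing a score scale and a verifier | $K+\frac{c_{\rm ver}}{\min_k c_k+c_{\rm ver}}$ |
| Tree search over $L$ resampled steps, then verify | $L+\frac{c_{\rm ver}}{c_L+c_{\rm ver}}$ |
| One generator followed by $L-1$ evaluators | $\sum_{\ell=1}^L\frac{c_\ell}{c_1+\dots+c_\ell}$ |

The second row shows that, in this model, perfect knowledge of whether to resample or revise is worth less than a factor of three. The last row is at most $1+\ln(\sum_\ell c_\ell/c_1)$, however many evaluators there are.

**Remark 4.3.** Giving up at a fixed penalty can be modeled as a generator from the root to a new goal node that always succeeds. Sweep therefore handles unsolvable prompts, with ratio at most $W(G)+1$ against a benchmark that may also give up.

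### 4.1 Main ideas behind Sweep

Let each round take $\delta$ units of time. Edge $e$ is then scheduled at rate $1/d_e$, so Sweep spends at most $W(G)$ per unit of time on average. It suffices to show that its expected running *time* is at most the benchmark's expected *cost*.

All edges are scheduled by the same random level. With independent clocks, a good item would wait at each evaluator in turn, and the waits would add up. With a shared level, a round that reaches a deep edge also runs every shallower edge. Sweep can therefore reproduce a whole exploration $S$, with scores at least as high, in expected time $\max_{e\in S}d_e\le c(S)$.

It follows that the remaining time of Sweep is itself a potential satisfying (1). Lemma 3.2 then completes the upper bound.

## 5 Active Search without Monotonicity

Assumption 4.1 cannot be replaced by asking each reward model separately to satisfy the assumption of [DHK26].

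**Proposition 5.1.** *Let $m\ge1$ be an integer. Consider three-stage cascades with costs $(1,m,m^2)$ and scalar scores, in which both $\Pr(V=1\mid Z^1)$ and $\Pr(V=1\mid Z^2)$ are non-decreasing. Every policy has competitive ratio at least $m/2$ against the unrestricted distribution-aware optimum.*

We now make no assumption on the labels and compete with monotone rules. A monotone rule that performs stage $\ell$ on a candidate $x$ must spend at least
$$\kappa_{x,\ell}(y)=\sum_{k=1}^{\ell}C^k(y)\,\mathbf 1\{Z^{<k}(y)\ge Z^{<k}(x)\}$$
on any other candidate $y$ that it treats.

**Definition 5.2.** Let $K_\ell(x)=\mathbb E_{Y\sim\mathcal D}[\kappa_{x,\ell}(Y)]$. The *width* of $\mathcal D$ is
$$W(\mathcal D)=\sum_{\ell=1}^L\mathbb E_{X\sim\mathcal D}\left[\frac{C^\ell(X)}{K_\ell(X)}\right].$$

Write $(i,\ell)$ for the action of performing stage $\ell$ on candidate $i$. An action is *available* if it is the next stage of an existing candidate or the first stage of the next new candidate.

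> **Algorithm 2: Dovetail**
>
> Until a label 1 is observed:
>
> 1. For each available action $(i,\ell)$, let $\hat p(i,\ell)$ be the total cost already paid for actions $(j,k)$ with $j<i$, $k\le\ell$ and $Z_j^{<k}\ge Z_i^{<k}$.
> 2. Perform the available action with the least $\hat p$, breaking ties toward smaller $i$.

The policy needs no advance knowledge of $\mathcal D$, the costs or $B$. In effect it runs all monotone rules at the same speed on one sequence of candidates, and pays only once for actions that they share.

**Theorem 5.3.** *On every feasible cascade instance,*
$$\mathbb E[J(\mathrm{Dovetail})]\le W(\mathcal D)\,\big(\mathbb E[H]+3B\big).$$
*If the stage costs are constants, then also $\mathbb E[J(\mathrm{Dovetail})]\le3W(\mathcal D)\,\mathbb E[H]$.*

### 5.1 Matching Lower Bound

Fix a law $\mathcal D$ with finite scores and cost bound $B$. Let $\mathcal N_\eta(\mathcal D)$ consist of the feasible instances with cost bound $B$ that are within total variation distance $\eta$ of the instance with law $\mathcal D$ and $V\equiv0$. These are the hard prompts whose scores and costs look like $\mathcal D$.

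**Theorem 5.4.** *For every such $\mathcal D$,*
$$\lim_{\eta\to0}\ \inf_{\mathcal A}\ \sup_{\mathcal N_\eta(\mathcal D)}\frac{\mathbb E[J(\mathcal A)]}{J_{\rm mon}}=W(\mathcal D),$$
*where $\mathcal A$ may depend on $\mathcal D$ and $\eta$. The same holds with $\mathbb E[H]$ in place of $J_{\rm mon}$. Dovetail attains both limits for all $\mathcal D$.*

The width is small whenever the reward models are driven by a few common factors. Define
$$\Lambda_m(\gamma)=\int_0^\infty\frac{t^{m-1}}{(m-1)!}\,\frac{\gamma}{e^t+\gamma}\,dt.$$
Then $\Lambda_1(\gamma)=\ln(1+\gamma)$, and $\Lambda_m(\gamma)\sim(\ln\gamma)^m/m!$ for fixed $m$ as $\gamma\to\infty$.

**Corollary 5.5.** *Let the costs be constants $c_1,\dots,c_L$, and put $\gamma=(c_2+\dots+c_L)/c_1$. Suppose that all scores are non-decreasing functions of $m$ independent real variables, which need not be observed.*

1. *If $L=2$, then $W(\mathcal D)\le1+\Lambda_m(\gamma)$, with equality for $m$ independent atomless scores.*
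2. *For every $L$, $W(\mathcal D)\le1+\Lambda_{m+1}(\gamma)$.*

The hypothesis concerns the scores alone, so the labels remain arbitrary. In the original model, the additive term of Theorem 5.3 can be removed when the benchmark is $J_{\rm mon}$.

**Proposition 5.6.** *With one real score, fixed costs, $\gamma=c_{\rm ver}/c_{\rm rew}$ and arbitrary $h^\star$, the optimal worst-case ratio $\mathbb E[J(\mathcal A)]/J_{\rm mon}$ is exactly $1+\ln(1+\gamma)$.*

## 6 Conclusion and Limitations

For monotone pipelines, the cost of not knowing the prompt can be read from the graph and its prices. For arbitrary cascades, it can be read from the unlabeled distribution of scores and costs.

The two results have different limits. Theorem 4.2 assumes that a score captures everything relevant about an item, that each operation has one input, and that (P2) holds. Theorem 5.3 allows arbitrary dependence, but it fixes the order of stages and has no branching. Its sharp constant applies to hard prompts, and the lower bound allows vanishing perturbations of $\mathcal D$. We report no experiments. Operations that merge several candidates, and evaluators used in an adaptively chosen order, remain open.

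## A Related Work

**Generative active search.** The objective and the two-stage versions of both benchmarks come from [DHK26], the closest earlier work. Analyses of search with process rewards [Roh+25, ZL26] assume that scores approximate a value function numerically. Our policies use only their order.

**Known distributions.** Optimal informed policies for staged search belong to index theory [Git79, Wei88, DTW03, Vu+26]. For cascades, Streeter [Str19] proves that repeating one stopping rule is optimal, and finds experimentally that prior-free methods fall well short of informed ones. His decomposition of a policy into one stopping rule per candidate is the starting point for Lemma 3.2. Semi-bandit algorithms for stochastic optimization [AGN24, HG26] learn the distributions over many repetitions, whereas our policies face a single search.

**Universal schedules.** Spreading effort evenly over cost scales underlies universal restarts [LSZ93], successive rejects and halving [ABM10, KKS13], and Hyperband [Li+18]. On a path of evaluators, Sweep is a randomized tournament of this kind. Keeping only the best input to a monotone operator is known to be optimal in evolutionary computation [BE08]. Running all competitors at once is Levin's idea [Lev73]. Sums of maximal shares also appear as cumulative reachability in reinforcement learning [Xie+23]. Our contribution is to show that these sums are the exact competitive ratios, and to attain them without knowing any distribution.

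## B Appendix of Section 3

**Proof of Lemma 3.2.** Fix a policy with finite expected cost. It succeeds almost surely.

Divide its actions into *families*. Family $j$ consists of the $j$-th generator application and all applications that descend from it through evaluators only. Only generators leave the root, so each action belongs to exactly one family. By (P2), a family uses each edge at most once. We may therefore drive family $j$ by its own vector $\xi^j$ of independent uniform variables, indexed by the edges. Let $x_j$ be its input, $S_j$ the set of edges it ever uses, and $X^j_e$ its outputs.

Condition on the policy's random seed and on all $\xi^i$ with $i\ne j$. This determines whether family $j$ exists and, if so, its input and generator. Changing $\xi^j$ outside $S_j$ leaves the entire run unchanged. Hence $S_j$ is an exploration, and (1) applies to it conditionally.

Let $\mu$ be the minimum of $\phi$ over the pool. It starts at $\phi(x_0)$, never increases, and ends at 0. Once family $j$ starts, we have $\mu\le\phi(x_j)$. Each decrease caused by that family ends at one of the values $\phi(X_e^j)$. These decreases cover non-overlapping intervals, so their total length is at most $(\phi(x_j)-\min_{e\in S_j}\phi(X^j_e))_+$. Summing over families and taking expectations gives
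$$\phi(x_0)\le\mathbb E\sum_j\Big(\phi(x_j)-\min_{e\in S_j}\phi(X^j_e)\Big)_+\le\mathbb E\sum_jc(S_j)=\mathbb E[J(\mathcal A)].\qquad\blacksquare$$

## C Appendix of Section 4

Between rounds, Sweep is a Markov chain. Its state is the vector of slot scores, with $-\infty$ for an empty slot, or the absorbing state *done*. Let $N$ be the number of rounds until it is done.

Say that the state *done* **holds** every item. Any other state holds $(u,r)$ if that item is not a success and every generator leaving $u$ has slot score at least $r$. Generator slots never decrease, so an item that is held stays held. For $M>0$, define
$$\phi_M(x)=\sup_{s\text{ holds }x}\ \mathbb E_s[\min\{\delta N,M\}].$$
This function takes values in $[0,M]$ and vanishes on successes. At each node it is non-increasing in the score, and hence measurable.

**Proof of Theorem 4.2.**

*Step 1: Bound the number of rounds.* By Lemma C.1 below, $\phi_M$ satisfies (1). The initial state holds $x_0$, so Lemma 3.2 gives $\mathbb E[\min\{\delta N,M\}]\le J^\star$. Letting $M\to\infty$ yields $\delta\,\mathbb E[N]\le J^\star$.

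*Step 2: Convert rounds to cost.* Round $n$ costs at most $\sum_ec_e\mathbf 1\{d_e\le Y_n\}$. This quantity is independent of the event $\{N\ge n\}$. Its mean is $\delta W(G)$, because $\Pr(Y_n\ge d_e)=\delta/d_e$. Therefore
$$\mathbb E[J(\mathrm{Sweep})]\le\delta W(G)\,\mathbb E[N]\le W(G)J^\star.$$

*Step 3: Prove the lower bound.* In the null instance, every edge maps a score $r$ to $\mathbf 1\{r\ge1\}$, so all observed scores are 0. The instance $I_{e,\lambda}$ differs only at $e$, which maps each score $r<1$ to 1 with probability $1-\exp(-\lambda d_e)$. These instances satisfy Assumption 4.1.

Let $c_{\rm tot}=\sum_fc_f$, and fix a walk attaining $d_e$. An informed policy reaches the start of this walk at cost at most $c_{\rm tot}$. It repeats the walk until a 1 appears, which is possible because the walk starts with a generator. It then carries the 1 to a goal node. Thus
$$J^\star(I_{e,\lambda})\le2c_{\rm tot}+\frac{d_e}{1-\exp(-\lambda d_e)}=\frac{1+o(1)}{\lambda}\qquad(\lambda\to0).$$
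Apply Lemma C.2 with the edges as types and $w_e=c_e/d_e$. Every policy pays at least $W(G)/\lambda$ in expectation on some $I_{e,\lambda}$. Taking $\lambda$ small proves the claim. $\blacksquare$

**Lemma C.1.** *Under Assumption 4.1, $\phi_M$ satisfies (1).*

*Proof.* Fix an item $x$, a generator $f$ leaving its node, and an exploration $S$. Start Sweep in a state $s$ that holds $x$. Realize an application of $e$ in round $n$ through $Q_e$, using an independent uniform variable $\zeta_{n,e}$. Draw these variables and the levels for all $n$, even after termination.

For $e\in T_f$, let $D_e$ be the largest depth on the path from $f$ to $e$, and set
$$n_e=\min\{n:Y_n\ge D_e\},\qquad\xi_e=\zeta_{n_e,e}.$$
The indices $n_e$ depend only on the levels. Hence the $\xi_e$ are independent, uniform, and independent of the levels. Use them to define the items $X_e$ and the set $S$.

We claim that, unless it has already terminated, Sweep applies each $e\in T_f$ in round $n_e$ and obtains a score at least that of $X_e$. For $e=f$, this follows because $x$ is held and $Q_f$ is monotone.

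Now let $e$ have parent $e'$, and assume the claim for $e'$. The output of $e'$ is offered to $e$ in round $n_{e'}$, before the turn of $e$. The first round $n\ge n_{e'}$ with $Y_n\ge d_e$ is $n_e$:

- If $d_e\le D_{e'}$, this round is $n_{e'}=n_e$.
- If $d_e>D_{e'}$, then $D_e=d_e$, and no round before $n_{e'}$ has level at least $d_e$.

The slot of $e$ can only improve between the offer and its turn in round $n_e$. Monotonicity of $Q_e$ proves the claim.

Let $\sigma=\max_{e\in S}n_e$. The event $\{\sigma\le n\}$ says that $S\subseteq\{e:n_e\le n\}$. Since $S$ is an exploration, this event is determined by the variables of the first $n$ rounds. So $\sigma$ is a stopping time.

Given $\xi$, the variable $\sigma$ is geometric with mean $\max_{e\in S}d_e/\delta$. For each $e\in S$, the path from $f$ to $e$ lies in $S$ and costs at least $d_e$. Hence $\delta\,\mathbb E[\sigma]\le\mathbb E[c(S)]$.

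By the claim, the state after round $\sigma$ holds $x$ and every $X_e$ with $e\in S$. In particular, it is *done* if some such $X_e$ is a success. The strong Markov property gives
$$\mathbb E_s[\min\{\delta N,M\}]\le\mathbb E[c(S)]+\mathbb E\Big[\min\big\{\phi_M(x),\min_{e\in S}\phi_M(X_e)\big\}\Big].$$
The right side does not depend on $s$. Taking the supremum over $s$ and rearranging gives (1). $\blacksquare$

**Lemma C.2.** *Fix a null instance in which success never occurs, and finitely many types $a$ with weights $w_a>0$. Suppose each action has at most one type, and put $W=\sum_aw_a$.*

*Fix $\lambda>0$. Suppose that, for each $a$, runs on an instance $I_{a,\lambda}$ can be coupled with null runs as follows. Given the null run, its actions of type $a$ are marked independently, an action of cost $c$ with probability $1-e^{-\lambda c/w_a}$. The two runs agree until the first marked action has been paid for.*

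*Then every policy has expected cost at least $W/\lambda$ on some $I_{a,\lambda}$.*

*Proof.* In the null run, let $b_a(t)$ be the cost of the type-$a$ actions completed within total cost $t$. Then $\sum_ab_a(t)\le t$. If none of these type-$a$ actions is marked, the run on $I_{a,\lambda}$ costs more than $t$. By Jensen's inequality,
$$\sum_a\frac{w_a}{W}\Pr_{I_{a,\lambda}}(J>t)\ge\mathbb E\sum_a\frac{w_a}{W}e^{-\lambda b_a(t)/w_a}\ge e^{-\lambda t/W}.$$
Integrating over $t\ge0$ proves the lemma. $\blacksquare$

## D Appendix of Section 5

### D.1 Proof of Proposition 5.1

In instance $i\in[m]$, let $Z^1$ be uniform on $[m]$, let $V\sim\mathrm{Bernoulli}(\varepsilon)$ be independent of $Z^1$, and put $Z^2=V\,\mathbf 1\{Z^1=i\}$. Both conditional success probabilities are non-decreasing. An informed policy performs stage 2 when $Z^1=i$ and verifies when $Z^2=1$. Its expected cost is $2m/\varepsilon+m^2$.

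Run any policy with $V\equiv0$, up to total cost $t$. Let $n_i$ count its stage-2 actions on candidates with $Z^1=i$, and let $v$ count its verifications. Then $m\sum_in_i+m^2v\le t$, so the average of $n_i+v$ over $i$ is at most $t/m^2$.

Given this run, the coupled run on instance $i$ agrees with it with probability at least $(1-\varepsilon)^{n_i+v}$. By Jensen's inequality, the average over $i$ of $\Pr(J>t)$ is at least $(1-\varepsilon)^{t/m^2}$. Some instance therefore has expected cost at least $m^2/\ln\frac1{1-\varepsilon}$. Letting $\varepsilon\to0$ gives the ratio $m/2$. $\blacksquare$

### D.2 Proof of Theorem 5.3

Define a partial order on actions by
$$(j,k)\preceq(i,\ell)\iff j\le i,\quad k\le\ell,\quad Z_j^{<k}\ge Z_i^{<k}.$$
Define the *priority* $p(i,\ell)=\sum_{j<i}\kappa_{X_i,\ell}(X_j)$. This is the total cost of all actions $(j,k)\preceq(i,\ell)$ with $j<i$, whereas $\hat p$ counts only those already performed. By transitivity, both $p$ and $\hat p$ are non-decreasing along $\preceq$.

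Let $P=\min\{p(i,L):V_i=1\}$, and let $I$ be the first minimizer. These exist almost surely, because the instance is feasible and $p(i,\ell)\ge\sum_{j<i}C^1_j\to\infty$.

*Step 1: Compare with hindsight.* A monotone rule that verifies candidate $i$ has performed every action $\preceq(i,L)$. The rule that uses the scores of $X_i$ as thresholds performs no other action on the first $i$ candidates. Hence
$$H=\min_{i:V_i=1}\Big(p(i,L)+\sum_\ell C_i^\ell\Big)\ge P.\tag{2}$$

*Step 2: Every performed action has priority at most $P$.* At any time, a $\preceq$-minimal unperformed action is available, since $(j,k-1)\preceq(j,k)$ and $(j-1,1)\preceq(j,1)$. Thus every unperformed action lies above an available one.

Let $a=(i,\ell)$ be the action that Dovetail chooses. If an action strictly below $a$ were unperformed, some available action $b$ would lie strictly below $a$. It would belong to an earlier candidate and satisfy $\hat p(b)\le\hat p(a)$, contradicting the choice of $a$. So $\hat p(a)=p(a)$.

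While the policy is running, $(I,L)$ is unperformed, so some available action $b$ satisfies $b\preceq(I,L)$. Then
$$p(a)=\hat p(a)\le\hat p(b)\le p(b)\le P.$$
Only finitely many actions have priority at most $P$, so the policy terminates.

*Step 3: Remove one candidate.* Let $P^{(i)}$ be the value of $P$ for the sequence with $X_i$ deleted. Inserting a candidate raises each priority by at most $B$, and deleting one raises no priority. Therefore
$$P\le P^{(i)}+B\ \text{ for all }i,\qquad P^{(i)}\le P\ \text{ for all }i\ne I.\tag{3}$$

For a fixed candidate $x$ and stage $\ell$, put $s_i=\sum_{j<i}\kappa_{x,\ell}(X_j)$ and
$$F_i(x,\ell)=\{s_i\le P^{(i)}+B\}.$$
This event is independent of $X_i$. By Step 2 and (3), action $(i,\ell)$ is performed only if $F_i(X_i,\ell)$ occurs. Conditioning on $X_i$ gives
$$\mathbb E[J(\mathrm{Dovetail})]\le\sum_{\ell=1}^L\int C^\ell(x)\sum_{i\ge1}\Pr(F_i(x,\ell))\,d\mathcal D(x).\tag{4}$$

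*Step 4: Sum over positions.* Using independence again, and then the second part of (3),
$$\begin{aligned}
K_\ell(x)\sum_i\Pr(F_i(x,\ell))
&=\mathbb E\sum_i\kappa_{x,\ell}(X_i)\,\mathbf 1_{F_i(x,\ell)}\\
&\le B+\mathbb E\sum_i(s_{i+1}-s_i)\,\mathbf 1\{s_i\le P+B\}\\
&\le\mathbb E[P]+3B.
\end{aligned}$$
The first $B$ accounts for $i=I$. The last sum telescopes to at most $P+2B$, because its increments lie in $[0,B]$.

Substituting into (4) yields
$$\mathbb E[J(\mathrm{Dovetail})]\le W(\mathcal D)(\mathbb E[P]+3B).$$
Together with (2), this proves the first claim. With constant costs, take $B=\sum_\ell c_\ell$. Then $H=P+B$, so $P+3B\le3H$. $\blacksquare$

### D.3 Proof of Theorem 5.4

Since $\mathbb E[H]\le J_{\rm mon}$, it suffices to prove the upper bound against $\mathbb E[H]$ and the lower bound against $J_{\rm mon}$.

*Upper bound.* Put $\bar c=\mathbb E_{\mathcal D}[C^1]>0$. Consider an instance in $\mathcal N_\eta(\mathcal D)$ whose scores and costs have law $\mathcal D'$. Its functions $K'_\ell$ satisfy $|K'_\ell-K_\ell|\le B\eta$ everywhere, and $K_\ell\ge\bar c$. The integrands defining the width are thus bounded and converge uniformly. So $W(\mathcal D')\to W(\mathcal D)$ as $\eta\to0$, uniformly over the neighborhood.

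Every rule must generate candidates up to the first correct one. By Wald's identity,
$$\mathbb E[H]\ge\frac{\mathbb E_{\mathcal D'}[C^1]}{\Pr(V=1)}\ge\frac{\bar c-B\eta}{\eta}\longrightarrow\infty.$$
Theorem 5.3 now bounds the limiting ratio of Dovetail by $W(\mathcal D)$.

*Lower bound.* Fix $\eta>0$ and an integer $n$. For each $\ell$, partition the values of $Z^{<\ell}$ whose coordinates lie in $[-n,n)$ into half-open dyadic cubes of side $2^{-n}$. For $\ell=1$ there is a single cell. An action $(i,\ell)$ has type $a=(\ell,Q)$ if $Z_i^{<\ell}\in Q$.

Let $q$ be the lower corner of $Q$. Since $K_\ell(x)$ depends only on $Z^{<\ell}(x)$, we can define
$$w_a=\frac{\mathbb E_{\mathcal D}[C^\ell\,\mathbf 1\{Z^{<\ell}\in Q\}]}{K_\ell(q)}.$$
Discard the types with $w_a=0$.

The null instance has law $\mathcal D$ and $V\equiv0$. To obtain $I_{a,\lambda}$, draw a null candidate and, if $Z^{<\ell}\in Q$, mark it with probability $1-\exp(-\lambda C^\ell/w_a)$. For a marked candidate, set $V=1$ and replace every score from stage $\ell$ onward by $+\infty$. A mark is invisible before stage $\ell$, so Lemma C.2 applies.

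As $\lambda\to0$, the probability that a candidate is marked is
$$\theta=(1+o(1))\,\lambda K_\ell(q).$$
In particular, $I_{a,\lambda}\in\mathcal N_\eta(\mathcal D)$ for all small $\lambda$.

Consider the monotone rule that uses $q$ as its thresholds before stage $\ell$, and from then on continues only on infinite scores. It verifies every marked candidate. Its expected cost per candidate is at most $K_\ell(q)+B\theta$. By Wald's identity,
$$J_{\rm mon}\le\frac{K_\ell(q)}{\theta}+B=\frac{1+o(1)}{\lambda}.$$
Lemma C.2 therefore shows that every policy has worst-case ratio at least $\sum_aw_a$ on $\mathcal N_\eta(\mathcal D)$.

Finally, let $n\to\infty$. The lower corner $q_n$ of the cell containing a finite vector $z$ increases to $z$. The orthants above $q_n$ decrease to the orthant above $z$, and likewise for each prefix. Hence $K_\ell(q_n)\downarrow K_\ell(z)$. Fatou's lemma gives $\liminf_n\sum_aw_a\ge W(\mathcal D)$. $\blacksquare$

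If the scores under $\mathcal D$ are bounded, any number above their upper bound can replace $+\infty$ in this construction.

### D.4 Proof of Corollary 5.5

By the quantile transform, the scores are non-decreasing functions of independent uniform variables $U_1,\dots,U_m$. An independent candidate exceeds all of these with probability $\Pi=\prod_j(1-U_j)$, and in that case all its scores are at least as high. Hence
$$K_\ell(X)\ge c_1+(c_2+\dots+c_\ell)\,\Pi.$$
The variable $-\ln\Pi$ has density $t^{m-1}e^{-t}/(m-1)!$, so $\mathbb E[\gamma/(1+\gamma\Pi)]=\Lambda_m(\gamma)$. This proves the first claim. Equality holds throughout when $L=2$ and there are $m$ independent atomless scores.

For general $L$, the terms with $\ell\ge2$ are bounded by a right Riemann sum of the decreasing function $g\mapsto1/(1+g\Pi)$ on $[0,\gamma]$. Thus
$$W(\mathcal D)-1\le\mathbb E\int_0^\gamma\frac{dg}{1+g\Pi}=\int_0^\infty\frac{t^{m-1}}{(m-1)!}\ln(1+\gamma e^{-t})\,dt=\Lambda_{m+1}(\gamma),$$
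where the last step is integration by parts. $\blacksquare$

The stated growth of $\Lambda_m$ follows from two estimates. For $\gamma\ge1$, the bound $\gamma/(e^t+\gamma)\le\min\{1,\gamma e^{-t}\}$ gives $\Lambda_m(\gamma)\le\sum_{j=0}^m(\ln\gamma)^j/j!$. For $0<b<\ln\gamma$, restricting the integral to $t\le\ln\gamma-b$ gives $\Lambda_m(\gamma)\ge(\ln\gamma-b)^m/(m!\,(1+e^{-b}))$.

### D.5 Proof of Proposition 5.6

The lower bound is Theorem 5.4 with $\mathcal D$ uniform on $[0,1]$, whose width is $1+\ln(1+\gamma)$.

For the upper bound, scale the costs so that $c_{\rm rew}=1$. Repeatedly generate a fresh block of $N$ candidates, where $N$ is geometric on $\{1,2,\dots\}$ with mean $1+\gamma$. Verify each candidate whose score strictly exceeds all earlier scores in its block. The $k$-th candidate qualifies with probability at most $1/k$, so a block has expected cost at most
$$1+\gamma+\gamma\sum_{k\ge1}\frac1k\Big(\frac{\gamma}{1+\gamma}\Big)^{k-1}=(1+\gamma)\big(1+\ln(1+\gamma)\big).$$

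Take any upper set $A$ with $q=\Pr(Z^1\in A)>0$ and $\theta=\Pr(V=1\mid Z^1\in A)>0$. Its rule has expected cost $J_A=(1+\gamma q)/(q\theta)$. The first candidate of a block that lies in $A$ always qualifies for verification, and it is correct with probability $\theta$. A block therefore succeeds with probability at least
$$\theta\,\big(1-\mathbb E[(1-q)^N]\big)=\theta\,\frac{(1+\gamma)q}{1+\gamma q}=\frac{1+\gamma}{J_A}.$$
By Wald's identity, the expected total cost is at most $(1+\ln(1+\gamma))J_A$. Taking the infimum over $A$ completes the proof. $\blacksquare$
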